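# List-Decoding Multiple Instance Regression in Smoothed Polynomial Time for Every Fixed Bag Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple instance regression, each label is a noisy linear function of one unidentified *primary* instance in a bag of $m$. Fitting such data is NP-hard already for $m=3$. This paper (1) shows that, for each fixed $m$, the model can be learned in polynomial time once the primary instances are slightly perturbed, whatever the other instances are, and (2) identifies costs that cannot be avoided. We assume bounded data in $\mathbb R^d$, independent Gaussian label noise of unknown variance, and a primary instance whose distribution has smoothness parameter $\kappa$, for example a density of at most $\kappa$ along each coordinate direction. In time $(2d)^{O(m^2)}(\kappa/\varepsilon)^{O(m)}$ we output at most $m$ hyperplanes, one of which is within $\varepsilon$ of the truth with high probability. The list size is optimal. If the non-primary instances usually miss the true hyperplane by an inverse-polynomial margin, the exponent drops to $O(m)$, which is optimal for statistical query algorithms.

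## 1. Introduction

A measurement is often attached to a group of feature vectors although only one of them produced it. A molecule has several conformations, for example, and its measured activity may be due to just one. Ray and Page (2001) modeled this situation as *multiple instance regression*: the label of a bag is a linear function of its primary instance, plus Gaussian noise. They asked how hard it is to recover the linear function, and when the bags determine it.

The known answers lie far apart. On worst-case data, exact fitting is NP-hard (Ray & Page, 2001), and so is approximate fitting (Chauhan et al., 2024). Efficient recovery is possible when the instances are independent Gaussians and the primary one is chosen uniformly (Gupta & Saket, 2025). The instances in a real bag, however, describe the same object. They are strongly dependent, and nothing suggests that the primary one is chosen at random. Correlated instances are also where the EM algorithm of Ray and Page lost its advantage over ordinary regression.

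Our work has two goals. The first is to handle arbitrary non-primary instances. We show that for bounded bag size, bounded data and Gaussian label noise, it suffices that the primary instance has a smooth distribution. An inverse-polynomial random perturbation of any distribution is smooth enough. The other instances may be placed by an adversary who knows the true hyperplane and sees the perturbation. We recover the hyperplane to any accuracy, up to a list of $m$ possibilities, and uniquely when no other hyperplane fits the bags. The second goal is to show that the list, the polynomial dependence on the perturbation size, and an exponent growing with $m$ are all needed, the last two under standard restrictions.

## 2. Task Definition

A **bag** is a tuple $X=(x_1,\dots,x_m)$ of **instances** $x_j\in\mathbb R^d$ with $\|x_j\|\le1$. Smaller bags can be padded by repetition. A hidden index $J$ marks the **primary** instance, and the pair $(X,J)$ has an arbitrary joint distribution. For an unknown $b^*$ with $\|b^*\|\le1$, the **clean label** and the observed label are

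$$y^\circ=x_J\cdot b^*,\qquad y=y^\circ+\sigma\xi .$$

Here $\xi\sim N(0,1)$ is independent of $(X,J)$, and $\sigma\in[0,1]$ is unknown. The learner draws independent copies of $(X,y)$. Bounds other than $1$ are handled by rescaling.

Call a random vector $x$ **$\kappa$-smooth** if the following holds for each coordinate $k$. Whenever a Borel set $T$ meets every line parallel to $e_k$ in length at most $h$, we have $\Pr[x\in T]\le\kappa h$.

It suffices that each coordinate has conditional density at most $\kappa$ given the others. Thus any random vector plus independent uniform noise on $[-\rho,\rho]^d$ is $1/(2\rho)$-smooth. If every $x_j$ is $\kappa$-smooth, then $x_J$ is $m\kappa$-smooth under every rule for choosing $J$. Throughout, $m\ge2$, $\kappa\ge1$ and $0<\varepsilon\le1$.

**Theorem 1.** *Suppose that $x_J$ is $\kappa$-smooth. Given $\kappa$, $\varepsilon$ and $\gamma\in(0,1)$, one can output at most $m$ vectors such that, with probability at least $1-\gamma$, one of them is within Euclidean distance $\varepsilon$ of $b^*$. Up to a factor $\log^{O(1)}(2/\gamma)$, the time and the number of bags are at most:*

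*(a) $(2d)^{O(m^2)}(\kappa/\varepsilon)^{O(m)}$ in general;*

*(b) $(2dm\kappa/(\varepsilon\mu))^{O(m)}$, given a margin $\mu\in(0,1]$ such that, with probability at least $1/2$, $|x_j\cdot b^*-y^\circ|\ge\mu$ for all $j\ne J$;*

*(c) $(2d)^{O(m)}\log^{O(1)}(2\kappa/\varepsilon)$, if it is known that $\sigma=0$.*

Ray and Page conjectured that the best-fitting hyperplane is usually a good estimate. They noted that this requires the non-primary instances not to fit a hyperplane of their own better. We do not analyze their estimator. We show that a quantitative condition of this kind suffices for efficient, unique recovery by ours.

**Corollary 2.** *Suppose that $x_J$ is $\kappa$-smooth. Suppose also that, for a known $\beta\in(0,1]$, every $b$ in the unit ball with $\|b-b^*\|>\varepsilon$ satisfies*

$$\Pr\big[\min_j|y^\circ-x_j\cdot b|\ge\beta\big]\ge\beta .$$

*Then a single vector within $\varepsilon$ of $b^*$ can be found with probability $9/10$ in time $(2d)^{O(m^2)}(\kappa/(\varepsilon\beta))^{O(m)}$.*

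The bags need not be independent. The next statement is a smoothed analysis in the sense of Spielman and Teng (2004), with a stronger adversary.

**Corollary 3.** *Let $n$ primary instances be drawn independently from $\kappa$-smooth distributions on the unit ball, which may differ. An adversary who sees $b^*$ and all the primary instances completes them to bags of $m$ instances in the unit ball. Independent $N(0,\sigma^2)$ noise is then added to the labels. There is a threshold $n_0=(2d)^{O(m^2)}(\kappa/\varepsilon)^{O(m)}$ such that, if $n\ge n_0$, the conclusion of Theorem 1(a) holds with probability $9/10$.*

For the lower bounds, recall that a *statistical query* of tolerance $\tau$ returns $\mathbb E\,g(X,y)$ to within $\tau$, for a chosen function with $|g|\le1$ (Kearns, 1998).

**Theorem 4.**

*(a) Let $d\ge m$, $\kappa=\sqrt d$ and $\varepsilon=1/2$. No algorithm that outputs $m-1$ vectors can guarantee success probability above $1-1/m$.*

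*(b) Let $d\ge m^2$, $\kappa=md$, $\varepsilon=1/(2\sqrt m)$ and $\sigma=\mu=1/(d\sqrt m)$. Suppose an algorithm meets the guarantee of Theorem 1(b) with probability $1/2$, using $Q$ statistical queries of tolerance $\tau$ and any number of unlabeled bags. Then $Q/\tau^2+m\ge d^{(m-1)/2}/2$.*

*(c) Let $m=3$ and $\sigma=1$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm meets the guarantee of Theorem 1 with $\gamma=1/10$ in $\mathrm{poly}(d,1/\varepsilon,\log\kappa)$ bit operations.*

Our upper bounds count arithmetic operations. We write the proofs as if semidefinite programs, eigenvectors and polynomial roots were computed exactly. Polynomially many bits suffice for these steps, since the tests leave slack and the matrices we invert have polynomially bounded log-determinants.

## 3. Algorithm

**The relaxation.** Let $\mathcal P_r$ be the real polynomials in $b\in\mathbb R^d$ of degree at most $r$, and put $N=\dim\mathcal P_m\le(2d)^m$. Let $\mathcal K$ be the set of linear functionals $\Lambda$ on $\mathcal P_{2m}$ satisfying

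$$\Lambda(1)=1,\qquad \Lambda(q^2)\ge0\ \ (q\in\mathcal P_m),\qquad \Lambda\big((1-\|b\|^2)q^2\big)\ge0\ \ (q\in\mathcal P_{m-1}).$$

These are the usual pseudo-expectations on the unit ball. Optimizing a linear function over $\mathcal K$ is a semidefinite program. Evaluation at $b^*$, written $\Lambda^*$, belongs to $\mathcal K$.

By induction on the degree and Cauchy–Schwarz, each $\Lambda\in\mathcal K$ has absolute value at most $1$ on every monomial. Hence $|\Lambda F|\le\|F\|_1$, the $\ell_1$ norm of the coefficients of $F$.

Let $M_\Lambda$ be the matrix of $\langle p,q\rangle=\Lambda(pq)$ on the monomial basis of $\mathcal P_m$. Call $\Lambda$ *positive* if $M_\Lambda$ is positive definite. In that case $\langle\cdot,\cdot\rangle$ is an inner product.

**Candidates.** For positive $\Lambda$, define symmetric operators $A_1,\dots,A_d$ on $\mathcal P_{m-1}$ by $\langle p,A_kq\rangle=\Lambda(b_kpq)$. So $A_k$ multiplies by $b_k$ and projects back onto $\mathcal P_{m-1}$. Given an instance $x$, diagonalize $A(x)=\sum_kx_kA_k$, where $x_k$ here denotes the $k$th coordinate of $x$. Each vector $v$ of an orthonormal eigenbasis gives a **candidate**

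$$c=(\langle v,A_1v\rangle,\dots,\langle v,A_dv\rangle).$$

Cauchy–Schwarz and the ball constraint give $\|c\|\le1$ and $\|A_k\|\le1$.

The $A_k$ need not commute, so $\Lambda$ need not describe a distribution over hyperplanes. The idea is that $c$ is the gradient of an eigenvalue of $A(x)$ with respect to $x$. If an eigenvalue follows $x\cdot b^*$ on a set of appreciable volume, its gradient must be close to $b^*$ on most of that set.

**Weights.** We need a $\Lambda$ for which some eigenvalue does follow $x\cdot b^*$. Fix the parameters

$$\theta=\frac{\varepsilon}{512\,m^4\kappa d^2},\qquad \alpha=\frac{\theta}{4md},\qquad \delta=\frac{\alpha}{128\,\kappa dN^4}.$$

For a bag $X$, a real $t$ and $S\subseteq[m]$, put $\ell_S=\prod_{j\in S}(t-x_j\cdot b)\in\mathcal P_m$ and

$$W_\Lambda(t)=\Lambda\prod_{j=1}^m\big(\delta^2+(t-x_j\cdot b)^2\big)=\sum_{S}\delta^{2(m-|S|)}\Lambda(\ell_S^2).$$

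Fix an orthonormal basis of $\mathcal P_m$ for the current positive $\Lambda$. Let $U(t)$ be the $N\times2^m$ matrix whose column $S$ holds the coordinates of $\delta^{m-|S|}\ell_S$. Put

$$G(X,t)=\frac{UU^{\mathsf T}}{\operatorname{tr}(UU^{\mathsf T})},$$

which is positive semidefinite with trace $1$. For $\Lambda'\in\mathcal K$, let $R(\Lambda')$ be the matrix of $(p,q)\mapsto\Lambda'(pq)$ in the same basis. For $R=R(\Lambda')$ we have

$$\frac{W_{\Lambda'}(t)}{W_\Lambda(t)}=\operatorname{tr}(RG)\in[0,\operatorname{tr}R],\qquad \Lambda'(q^2)\le\operatorname{tr}R\cdot\Lambda(q^2)\ \ (q\in\mathcal P_m).\tag{1}$$

Taking $q=1$ shows that $\operatorname{tr}R\ge1$.

Figure 1 gives the algorithm. A *greedy pass* scans a list, keeps each vector that is more than $\varepsilon/2$ from all those already kept, and stops once it has kept $m+1$. Scores are defined in Section 4.4. Every estimate uses fresh bags.

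> **Input:** labeled bags, $\kappa$, $\varepsilon$, $\gamma$. **Output:** at most $m$ vectors.
>
> 1. **Let** $\Lambda$ be expectation under the uniform distribution on $[0,1/d]^d$.
> 2. **Repeat**
> 3. &emsp;Estimate $\Gamma=\mathbb E\,G(X,y^\circ)$ by a symmetric $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|\le1/(10N)$.
> 4. &emsp;Look for $\Lambda'\in\mathcal K$ whose matrix $R=R(\Lambda')$ has $\operatorname{tr}(R\hat\Gamma)\le\operatorname{tr}R/(2N)$.
> 5. &emsp;**If** one is found, **let** $\Lambda=(\Lambda+h\Lambda')/(1+h)$, where $h=1/(4\operatorname{tr}R)$.
> 6. **Until** none is found.
> 7. Draw $\lceil16N\ln(3/\gamma)\rceil$ bags. **Let** $L$ be the candidates of all their instances.
> 8. **While** a greedy pass over $L$ keeps $m+1$ vectors
> 9. &emsp;Estimate their scores to within $1/(10m)$, and delete the lowest-scoring one from $L$.
> 10. **Return** the vectors kept by the last pass.

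*Figure 1. The algorithm for Theorem 1(a) and (c).*

## 4. Analysis

### 4.1 Removing the Label Noise

Steps 3 and 9 need averages over the clean labels, which are not observed. Call a real function $f(X,t)$ a **$\Delta$-query** if, for every bag, it extends analytically to $|\operatorname{Im}t|\le\Delta$ and satisfies $|f|\le2$ there. By Cauchy's estimate, $|\partial_t^kf|\le2\,k!\,\Delta^{-k}$ on the real line. All our queries are explicit rational functions of $t$.

**Lemma 5.** *Let $\Delta,\tau\in(0,1]$. For a $\Delta$-query $f$, one can estimate $\mathbb Ef(X,y^\circ)$ to within $\tau$, with probability $1-\gamma$, using $(2dm/(\Delta\tau))^{O(m)}\log(2/\gamma)$ bags, operations, and evaluations of $f$ and its derivatives. No smoothness is needed.*

*Proof.* For a polynomial $Q(t)$, put $H_sQ=\sum_k(-s/2)^kQ^{(2k)}/k!$. Then $H_sH_{s'}=H_{s+s'}$, and $\mathbb EQ(t+\sqrt s\,\xi)=H_{-s}Q(t)$ for $s\ge0$. For $0\le s\le\sigma^2$, define $y_s=y^\circ+\sqrt{\sigma^2-s}\,\xi$. Whenever the coefficients of $Q$ are bounded functions of the bag, it follows that

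$$\mathbb E\,(H_sQ)(y)=\mathbb E\,Q(y_s).\tag{2}$$

*Calibration.* Let $p(t,b)=\prod_j(t-x_j\cdot b)$ and $F_s(b)=\mathbb E\,(H_sp^2)(y,b)$, with $H_s$ acting on $t$. By (2), $F_{\sigma^2}(b)=\mathbb E\,p(y^\circ,b)^2$, which vanishes at $b^*$.

The coefficients of $H_sp^2$, as a polynomial in $(s,t,b)$, have total absolute value $(2dm)^{O(m)}$. The moments of $y$ up to order $4m$ are at most $(2m)^{O(m)}$. Hence, for any $\eta\in(0,1]$, at cost $(2dm)^{O(m)}\eta^{-O(1)}\log(2/\gamma)$, medians of sample means give a grid in $[0,1]$ containing $0$ and polynomials $\hat F_s$ with

$$\|\hat F_s-F_s\|_1\le\eta\ \text{ on the grid},\qquad \|F_{s_0}-F_{\sigma^2}\|_1\le\eta.\tag{3}$$

Here $s_0$ is the largest grid point not exceeding $\sigma^2$. In particular, $\Lambda^*\hat F_{s_0}\le2\eta$.

Take $4\eta=(\tau\Delta/6)^{2m}$. Find the least grid point $s$ for which some $\Lambda\in\mathcal K$ has $\Lambda\hat F_s\le3\eta$, and fix that $\Lambda$. Then $s\le s_0\le\sigma^2$.

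For each bag, $P(t)=\Lambda p(t,\cdot)$ is a known monic polynomial of degree $m$. Cauchy–Schwarz gives $P(t)^2\le\Lambda p(t,\cdot)^2$, so by (2),

$$\mathbb E\,P(y_s)^2\le\Lambda F_s\le(\tau\Delta/6)^{2m}.\tag{4}$$

*Replacing $y^\circ$ by $y_s$.* Put $\omega=\sqrt{\sigma^2-s}$. Given $(X,J)$, the polynomial $P(y^\circ+\omega\xi)$ in $\xi$ has coefficient $\omega^m$ on $\xi^m$. Its Hermite expansion shows that its second moment is at least $m!\,\omega^{2m}$. So (4) gives $\omega\le\tau\Delta/6$. Since $f$ is $(2/\Delta)$-Lipschitz in $t$,

$$|\mathbb Ef(X,y_s)-\mathbb Ef(X,y^\circ)|\le\tau/3 .$$

*Replacing $f$ by a polynomial.* Let $t_1,\dots,t_m$ be the real parts of the roots of $P$. Let $Q$, of degree less than $m$, interpolate $f(X,\cdot)$ at these nodes, counted with multiplicity. For real $t$, the interpolation remainder formula gives

$$|f(X,t)-Q(t)|\le2\Delta^{-m}\prod_i|t-t_i|\le2\Delta^{-m}|P(t)|.$$

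By (4), $|\mathbb Ef(X,y_s)-\mathbb EQ(y_s)|\le2(\tau/6)^m\le\tau/3$.

*Sampling.* The coefficient of $t^{m-k}$ in $P$ is at most $(m\sqrt d)^k$ in absolute value, so $|t_i|\le2m\sqrt d$. The divided differences of $f$ of order $k$ are at most $2\Delta^{-k}$, however close together the nodes are. Newton's formula therefore bounds the coefficients of $Q$ by $(2dm/\Delta)^{O(m)}$. The variance of $(H_sQ)(y)$ obeys a bound of the same form. By (2), fresh bags estimate $\mathbb EQ(y_s)$ to within $\tau/3$ at the stated cost. ∎

### 4.2 From Eigenvectors to Hyperplanes

Smoothness enters the proof of Theorem 1 only through the next lemma.

**Lemma 6.** *Let $B_1,\dots,B_d$ be real symmetric $r\times r$ matrices, and put $B(x)=\sum_kx_kB_k$. For $\lambda,a>0$, let $T(B;\lambda,a)$ be the set of $x$ for which some unit vector $v$ satisfies*

$$\|B(x)v\|\le\lambda\quad\text{and}\quad\max_k|v^{\mathsf T}B_kv|\ge a .$$

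*If $x$ is $\kappa$-smooth, then $\Pr[x\in T(B;\lambda,a)]\le4\kappa dr^2\lambda/a$.*

*Proof.* Let $T_k$ be the closed set defined in the same way, but with the condition $|v^{\mathsf T}B_kv|\ge a$ for the single index $k$. Fix a line $z+te_k$. Suppose that $T_k$ contains $r+1$ of its points, with parameters $t_0,\dots,t_r$ pairwise more than $2r\lambda/a$ apart. Let $v_0,\dots,v_r$ be corresponding unit vectors. By symmetry,

$$(t_i-t_j)\,v_j^{\mathsf T}B_kv_i=v_j^{\mathsf T}B(z+t_ie_k)v_i-v_i^{\mathsf T}B(z+t_je_k)v_j .$$

The right side is at most $2\lambda$ in absolute value. So the $(r+1)\times(r+1)$ matrix $(v_i^{\mathsf T}B_kv_j)$ has off-diagonal entries smaller than $a/r$ in absolute value, and diagonal entries at least $a$ in absolute value. It is strictly diagonally dominant and hence invertible. But its rank is at most $r$, a contradiction.

A maximal separated set on the line thus has at most $r$ points. It follows that $T_k$ meets the line in length at most $4r^2\lambda/a$. Apply smoothness and sum over $k$. ∎

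Say that a positive $\Lambda$ **captures** $x$ if some nonzero $q\in\mathcal P_{m-1}$ satisfies

$$\Lambda\big((x\cdot b-x\cdot b^*)^2q^2\big)\le4N\delta^2\,\Lambda(q^2).$$

Call a candidate $c$ **good** if $\|c-b^*\|_\infty\le\alpha$.

**Lemma 7.** *Suppose that $x_J$ is $\kappa$-smooth and that $\Lambda$ captures $x_J$ with probability at least $1/(8N)$. Then step 7 produces a good candidate with probability at least $1-\gamma/3$.*

*Proof.* Put $B_k=A_k-b_k^*I$. The vector $B(x)q$ is the orthogonal projection of $(x\cdot b-x\cdot b^*)q$ onto $\mathcal P_{m-1}$. So if $x$ is captured, $B(x)$ has an eigenvalue of absolute value at most $\lambda=2\sqrt N\delta$.

The matrices $A(x)$ and $B(x)$ differ by a multiple of the identity. Hence some $v$ in the computed eigenbasis has $\|B(x)v\|\le\lambda$. Its candidate satisfies $c_k-b_k^*=\langle v,B_kv\rangle$, so it is good unless $x\in T(B;\lambda,\alpha)$.

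By Lemma 6, $x_J$ lies in this set with probability at most $8\kappa dN^{5/2}\delta/\alpha\le1/(16N)$. Each bag drawn in step 7 therefore supplies a good candidate with probability at least $1/(16N)$, independently of the others. ∎

### 4.3 Convergence of the Reweighting Loop

A non-primary instance may itself lie on or near the true hyperplane. Then a functional can fit the bag without saying anything about its primary instance. The loop deals with this by measuring each bag relative to its own current error $W_\Lambda$.

**Lemma 8.** *Each entry of $G$ is a $\delta/(10m)$-query.*

*Proof.* The derivative of column $S$ of $U$ is $\delta^{-1}$ times the sum of the columns $S\setminus\{j\}$, over $j\in S$. So $U'=UE/\delta$, where $E$ is a sum of $m$ constant matrices of norm $1$. Thus $U(t+z)=U(t)e^{zE/\delta}$.

Let $t$ be real and let $z$ be complex with $|z|\le\delta/(10m)$. Then $\|U(t+z)-U(t)\|_F\le0.11\|U(t)\|_F$. Consequently the entries of $U(t+z)U(t+z)^{\mathsf T}$ have modulus at most $1.24\|U(t)\|_F^2$, and its trace has modulus at least $0.76\|U(t)\|_F^2>0$. The ratio is less than $2$. ∎

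**Lemma 9.** *Suppose that all estimates in step 3 are accurate. Then the loop ends after $\mathrm{poly}(N)\log(1/\delta)$ rounds, and the final $\Lambda$ captures $x_J$ with probability at least $1/(8N)$.*

*Proof.* Every iterate is positive. Consider the potential

$$\Phi(\Lambda)=\frac1N\ln\det M_\Lambda-\mathbb E\ln W_\Lambda(y^\circ).$$

The diagonal entries of $M_\Lambda$ are at most $1$, and $W_\Lambda\ge\delta^{2m}$. So $\Phi\le2m\ln(1/\delta)$. Initially $W_\Lambda(y^\circ)\le5^m$, and $M_\Lambda$ is positive definite with rational entries of polynomial length. So initially $\Phi\ge-\mathrm{poly}(N)$.

Suppose step 4 finds $\Lambda'$, and write $D=\operatorname{tr}R$. Then $\operatorname{tr}(R\Gamma)\le5D/(8N)$. The potential is unchanged when $\Lambda$ is rescaled. By (1), step 5 increases it by

$$\frac1N\ln\det(I+hR)-\mathbb E\ln\big(1+h\operatorname{tr}(RG)\big)\ \ge\ \frac{\ln(1+hD)}N-\frac{5hD}{8N}=\frac{\ln(5/4)-5/32}{N}\ \ge\ \frac1{16N}.$$

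This bounds the number of rounds.

When the loop ends, $\Lambda^*$ fails the test in step 4. Now put $R=R(\Lambda^*)$ and $D=\operatorname{tr}R$, so that $\operatorname{tr}(R\Gamma)\ge3D/(8N)$. By (1), the ratio $W_{\Lambda^*}(y^\circ)/W_\Lambda(y^\circ)$ lies in $[0,D]$ and has mean at least $3D/(8N)$. It is therefore at least $D/(4N)$ with probability at least $1/(8N)$.

Fix $(X,J)$ in this event. Set $t=y^\circ$ and $w_S=\delta^{2(m-|S|)}$. Since $\ell_S(b^*)=0$ whenever $J\in S$, the second part of (1) gives

$$W_\Lambda(y^\circ)\le\frac{4N}D\sum_{S\not\ni J}w_S\,\ell_S(b^*)^2\le4N\sum_{S\not\ni J}w_S\,\Lambda(\ell_S^2).$$

On the other hand, keeping only the terms of $W_\Lambda$ whose index set contains $J$ gives

$$W_\Lambda(y^\circ)\ge\delta^{-2}\sum_{S\not\ni J}w_S\,\Lambda\big((x_J\cdot b^*-x_J\cdot b)^2\ell_S^2\big).$$

The sets with $\ell_S=0$ contribute nothing to either sum, and $\ell_\emptyset=1$. Comparing the two bounds, some nonzero $q=\ell_S$ with $J\notin S$ satisfies the capture inequality. Its degree is at most $m-1$. ∎

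### 4.4 Pruning the List

Let $c_0,\dots,c_m$ be the vectors kept by a greedy pass in step 8. Call an instance $x$ *clear* if the numbers $x\cdot c_0,\dots,x\cdot c_m$ are pairwise more than $4m\theta$ apart. Put $K(u)=1/(1+u^2)$ and

$$f_i(X,t)=\sum_{j:\ x_j\text{ clear}}K\Big(\frac{t-x_j\cdot c_i}{\theta}\Big).$$

The **score** of $c_i$ is $\mathbb Ef_i(X,y^\circ)$. Since $|K(u)|\le4/3$ for $|\operatorname{Im}u|\le1/2$, the function $f_i/m$ is a $(\theta/2)$-query.

**Lemma 10.** *If $x_J$ is $\kappa$-smooth and the estimates in step 9 are accurate, then no good candidate is deleted.*

*Proof.* For a clear instance $x_j$, at most one of the numbers $x_j\cdot c_i$ is within $2m\theta$ of $t$. So this instance contributes at most $1+m/(4m^2)$ to $\sum_if_i$. The scores therefore sum to at most $m+1/4$, and the lowest is at most $1-3/(4(m+1))$.

For each pair $i\ne i'$, apply Lemma 6 with $r=1$, $B_k=(c_i-c_{i'})_k$, $\lambda=4m\theta$ and $a=\varepsilon/(2d)$. It gives

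$$\Pr\big[|x_J\cdot(c_i-c_{i'})|\le4m\theta\big]\le\frac1{16m^3}.$$

There are at most $m^2$ pairs, so $x_J$ is clear with probability at least $1-1/(16m)$.

If $c_i$ is good, then $|y^\circ-x_J\cdot c_i|\le\sqrt d\,\alpha\le\theta/(4m)$. Its score is thus at least

$$1-\frac1{16m}-\frac1{16m^2}\ \ge\ 1-\frac1{4(m+1)}.$$

This exceeds the lowest score by at least $1/(4m)$, which is more than twice the estimation error. ∎

### 4.5 Runtime Complexity

*Proof of Theorem 1.* Choose the confidence of the estimates so that all are accurate with probability at least $1-\gamma/3$. By Lemmas 7 and 9, $L$ contains a good candidate except with further probability $\gamma/3$. By Lemma 10, this candidate survives. The last greedy pass keeps at most $m$ vectors, one of them within $\varepsilon/2$ of it. That vector is within $\varepsilon/2+\sqrt d\,\alpha\le\varepsilon$ of $b^*$.

*(a)* Suppress factors depending on $\gamma$. There are $\mathrm{poly}(N,\log(1/\delta))$ queries. Each has $1/\Delta=\mathrm{poly}(N,\kappa/\varepsilon)$ and $1/\tau=\mathrm{poly}(N)$, and takes $\mathrm{poly}(N,2^m)$ operations to evaluate. By Lemma 5, the total cost is $(N\kappa/\varepsilon)^{O(m)}$. Finally, $N\le(2d)^m$.

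*(c)* If $\sigma=0$, each query is estimated by a plain sample mean, at a cost independent of $\Delta$. The ratio $\kappa/\varepsilon$ then affects the cost only through $\log(1/\delta)$.

*(b)* We replace steps 1–6. Compute the estimates (3) with $\eta=\delta^2\mu^{2m}/35$ and failure probability $\gamma/3$. For each grid point $s$, maximize $\ln\det M_\Lambda$ to within $1$, over $\Lambda\in\mathcal K$ with $\Lambda\hat F_s\le3\eta$. Skip $s$ if no positive solution is found. Run step 7 for each solution, and pool the candidates.

Consider $s=s_0$. Here $\Lambda^*$ is feasible with slack $\eta$, so mixing it with a little of the functional in step 1 gives a positive feasible point. Let $\Lambda$ be the computed solution and put $D=\operatorname{tr}R(\Lambda^*)$. The feasible point $(N\Lambda+\Lambda^*)/(N+1)$ has determinant at least $e^{-1}(1+D/N)\det M_\Lambda$. Near-optimality gives $1+D/N\le e^2$, so $D\le7N$.

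By (3), $\mathbb E\,\Lambda p(y^\circ,\cdot)^2=\Lambda F_{\sigma^2}\le5\eta$. By Markov's inequality, with probability at least $1/4$ the margin condition holds and also $\Lambda p(y^\circ,\cdot)^2\le20\eta$. On this event take $q=\ell_{[m]\setminus\{J\}}$ at $t=y^\circ$. By (1),

$$\Lambda(q^2)\ge\frac{q(b^*)^2}{7N}\ge\frac{\mu^{2m}}{7N}.$$

Hence $\Lambda p(y^\circ,\cdot)^2\le20\eta\le4N\delta^2\Lambda(q^2)$, which says that $x_J$ is captured. Lemma 7 now applies.

This stage costs $(2dm)^{O(m)}\eta^{-O(1)}$. The pruning queries have $\Delta=\theta/2$, so each costs $(2dm\kappa/\varepsilon)^{O(m)}$. The stated bound follows. ∎

The algorithm uses the labels only to estimate expectations of functions with bounded variance. Truncating these functions turns it into a statistical query algorithm with unlabeled bags and the same form of cost. So Theorems 1(b) and 4(b) match up to the constant in the exponent.

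### 4.6 Unique Recovery and Dependent Bags

*Proof of Corollary 2.* Run Theorem 1(a) with accuracy $\min(\varepsilon,\beta^2/(4m))$ and $\gamma=1/20$. For each output $c$, define

$$f_c(X,t)=\prod_j\Big(1-K\big(2m(t-x_j\cdot c)/\beta\big)\Big).$$

We have $|1-K(u)|\le1$ for $|\operatorname{Im}u|\le1/2$, so $f_c$ is a $\beta/(4m)$-query.

If $\|c-b^*\|>\varepsilon$, then with probability at least $\beta$ every factor at $t=y^\circ$ is at least $1-1/(4m^2)$. So $\mathbb Ef_c(X,y^\circ)\ge3\beta/4$. If $\|c-b^*\|\le\beta^2/(4m)$, then the factor $j=J$ is always at most $\beta^2/4$. So $\mathbb Ef_c(X,y^\circ)\le\beta/4$.

Estimate these expectations to within $\beta/5$, with total failure probability $1/20$, and return the $c$ with the smallest estimate. ∎

*Proof of Corollary 3.* Run the algorithm with $5\kappa$ in place of $\kappa$ and $\gamma=1/30$, drawing its $n'$ bags from the data set uniformly with replacement. Condition on all the instances. Except with probability $n'^2/n$, no bag is drawn twice. The run can therefore be coupled with one on independent samples from the empirical distribution of $(X,J)$, with fresh label noise.

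The analysis uses Lemma 6 only for matrices of norm at most $2$, and only for two triples $(r,\lambda,a)$ fixed in advance. Both triples have $\lambda\le a/2\le1$. It remains to show that, for these triples, the empirical distribution of the primary instances obeys Lemma 6 with constant $5\kappa$, simultaneously for all such matrices.

Round the entries of each $B_k$ to multiples of $\lambda/(dr)$, obtaining symmetric $B'_k$ with $\|B_k-B_k'\|\le\lambda/d$. Within the unit ball,

$$T(B;\lambda,a)\subseteq T(B';2\lambda,a/2).$$

Each primary instance lies in the latter set with probability at most $16\kappa dr^2\lambda/a$. There are at most $(6dr/\lambda)^{dr^2}$ rounded tuples. Take $n\ge\mathrm{poly}(d,r,1/\lambda)$. By Hoeffding's inequality and a union bound, with probability $29/30$ all the corresponding empirical frequencies, for both triples, are at most

$$16\kappa dr^2\lambda/a+\lambda\le20\kappa dr^2\lambda/a .$$

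This event involves only the primary instances, so the adversary cannot affect it. Taking also $n\ge30n'^2$ completes the proof. ∎

### 4.7 Lower Bounds

*Proof of Theorem 4.* *(a)* Draw $z$ uniformly from $[0,1/\sqrt d]$. Let the $j$th coordinate of $x_j$ equal $z$, and draw all other coordinates independently from the same interval. Each instance is $\sqrt d$-smooth. The $m$ models $(J,b^*)=(j,e_j)$ generate identical data, and a vector can be within $1/2$ of at most one $e_j$.

*(b)* Draw $z\in[0,1]^{d-1}$ and $u\in[0,1]$ uniformly. Let $x_j=(z,u+j-2)/d$ for $j\in[m]$. For each $S\subseteq[d-1]$ of size $m-1$, put

$$b_S=(\mathbf 1_S,-1)/\sqrt m,\qquad w_S=\sum_{k\in S}z_k-u,\qquad J=\lfloor w_S\rfloor+2 .$$

Almost surely $J\in[m]$. The instances lie in the unit ball and are $d$-smooth, so $x_J$ is $md$-smooth. The margin is $\mu$. The rescaled label is $Y=d\sqrt m\,y=\{w_S\}+\xi$, where braces denote the fractional part. The law of the unlabeled bag does not depend on $S$.

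Define a null model in which $Y$ is independent of the bag and has density $\nu(Y)=\int_0^1\phi(Y-t)\,dt$, with $\phi$ the standard normal density. The likelihood ratio of model $S$ is $L_S=\phi(Y-\{w_S\})/\nu(Y)$.

For $S\ne S'$, the variables $\{w_S\}$ and $\{w_{S'}\}$ are independent and uniform. To see this, condition on everything except one $z_k$ with $k\in S\setminus S'$. Under the null model, therefore, $\mathbb EL_SL_{S'}=1$. Also

$$\mathbb EL_S^2\le\int\max_{t\in[0,1]}\phi(Y-t)\,dY=1+\frac1{\sqrt{2\pi}}<2 .$$

So the functions $L_S-1$ are orthogonal and have norm at most $1$. By Bessel's inequality, the expectation of any query differs from its null value by more than $\tau$ for at most $\tau^{-2}$ sets $S$.

Let the oracle give the null answer whenever that answer is valid. Fix the algorithm's randomness and its unlabeled bags, and consider the run in which every answer is the null answer. This is the actual run for all but $Q/\tau^2$ sets $S$. Its output is correct for at most $m$ sets, since the $b_S$ are more than $2\varepsilon$ apart. Averaging over the randomness gives

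$$\frac Q{\tau^2}+m\ge\frac12\binom{d-1}{m-1}\ge\frac12d^{(m-1)/2}.$$

*(c)* Take a 3SAT formula on $d$ variables. To generate a bag, pick a clause uniformly and represent each literal by $\pm e_k/2$ according to its sign. Add independent uniform noise on $[-\rho,\rho]^d$ to each instance, with $\rho=2^{-d}/(2\sqrt d)$. Use the label $1/(2\sqrt d)+\xi$.

Suppose the formula is satisfiable. Let $b^*\in\{\pm1/\sqrt d\}^d$ encode a satisfying assignment, and let $J$ mark the first true literal. Then $x_J$ is $\kappa$-smooth with $\kappa=2^d\sqrt d$, and $|y^\circ-1/(2\sqrt d)|\le2^{-d}$. So each generated bag is within total variation distance $2^{-d}$ of a bag from this model.

With $\varepsilon=1/(2\sqrt d)$, the supposed algorithm runs in time $\mathrm{poly}(d)$. With probability $9/10-o(1)$, the signs of one of its outputs satisfy the formula, and this can be checked. Hence 3SAT is in RP. ∎

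## 5. Related Work

The closest results on multiple instance regression are those of Chauhan et al. (2024) and Gupta and Saket (2025). The former prove generalization bounds for random bags and a worst-case inapproximability theorem. The latter give an efficient learner for independent Gaussian instances with a uniformly chosen primary instance. Levien (2026) studies EM iterations on Gaussian bags in which a linear score selects the primary instance. Those models have enough structure to allow costs polynomial in $m$. Theorem 4(b) rules this out in ours, for statistical query algorithms. Regression with self-selection has likewise been solved for Gaussian covariates under a maximum rule (Cherapanamjeri et al., 2023; Gaitonde & Mossel, 2024; Zhou, 2026).

Discarding the bag structure gives a list-decodable regression problem with a $1/m$ fraction of inliers. The algorithms of Karmalkar et al. (2019) and Raghavendra and Yau (2020) require a sum-of-squares certificate that the inliers are anti-concentrated. Bakshi et al. (2024) obtain such certificates for some non-Gaussian families in quasi-polynomial time. With label noise, the error guarantees of these methods do not tend to zero. We use the bags to dispense with certificates and to reach arbitrary accuracy.

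Several of our ingredients have earlier sources.

- Encoding a disjunction of linear equations as a product is the basis of generalized PCA (Vidal et al., 2005) and of the algorithm of Arora and Ge (2011).
- Lemma 5 follows Lindsay (1989) in choosing the noise variance by a moment test. Its use of Hermite correction and polynomial interpolation is in the spirit of Wu and Yang (2020).
- The set $\mathcal K$ is the moment relaxation of Lasserre (2001). Multiplication matrices are a standard way to extract solutions from it, under a rank condition that makes them commute (Henrion & Lasserre, 2005).
- Lemma 6 is akin to the eigenvalue estimate of Wegner (1981).
- The potential $\Phi$ adapts the scaling objective of Tyler (1987) and Forster (2002), which Hardt and Moitra (2013) used for robust subspace recovery.
- Theorem 4(b) applies the orthogonality argument of Blum et al. (1994) to linear forms modulo one, as in learning with errors (Regev, 2009). Theorem 4(c) perturbs a 3SAT encoding, the source of hardness in Ray and Page (2001).

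The main new step is to extract a solution from multiplication matrices that do not commute, using smoothness in place of a rank condition. The reweighting loop and Lemma 5 make that step work with arbitrary non-primary instances and noisy labels.

## 6. Conclusion and Future Work

For bounded bags, bounded data and Gaussian label noise, the hardness of multiple instance regression does not survive an inverse-polynomial perturbation of the primary instances. No assumption on the other instances is needed to find an optimally short list of hyperplanes. When no other hyperplane fits the bags, in the sense of Corollary 2, the list reduces to one.

A gap remains in the exponent. With noisy labels and no margin, our upper bound is $O(m^2)$ and our lower bound is $\Omega(m)$. The algorithm also solves large semidefinite programs, and we do not claim that it is practical. Natural next steps are to close the gap, to allow an unknown noise distribution, and to extend the eigenvector method to nonlinear hypotheses.
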